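\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reach}{\mathit{Reach}[B]}
\newcommand{\Exit}{\mathit{Exit}}
\newcommand{\tp}{\widetilde{\pi}}

\title{A Short Proof of Near-Optimality of Stationary Policies in Discounted MDPs with Reachability Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite Markov decision process (MDP) in which an agent must reach a target with the largest possible probability and, subject to this, minimize a discounted cost. Savas, Verginis, Hibbard, and Topcu proved that a stationary policy comes arbitrarily close to the optimal cost, even when that cost is not attained. We give a short proof of their theorem. A single inequality shows both that no feasible policy is lost when the MDP is pruned and that randomizing over the remaining actions is feasible. The proof needs no analysis of transient states or end components, and it quotes no result on reachability. It also gives an explicit perturbation size and recovers the criterion for the existence of an optimal policy.
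\end{abstract}

\section{Introduction}
An agent in a Markov decision process (MDP) often has a task to complete and a cost to keep low. The task can be modeled as reaching a target set with maximum probability, and the cost as a discounted sum. The two criteria treat time differently. A finite delay does no harm to the task, but it shrinks every later cost. The agent may therefore always gain by waiting longer, in which case no policy is optimal.

Savas, Verginis, Hibbard, and Topcu \cite[Theorem 1]{savas} showed that an $\epsilon$-optimal \emph{stationary} policy nevertheless exists. Their construction removes the actions that lower the maximum reachability probability, minimizes the cost over the rest, and gives each unused remaining action a small probability. The difficulty lies in showing that no feasible policy has been lost and that the final policy is feasible. Their proof splits the states into three classes, takes the existence of a maximizer and a necessary condition on it from \cite{baier}, and invokes an absorption lemma from \cite{teichteil}. It then uses the further fact that absorption implies maximal reachability in the pruned MDP.

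Related arguments in the literature also pass through the long-run behavior of paths. The closest earlier work is that of Wen and Topcu \cite{wen}, who perturb discount-optimal strategies under almost-sure Rabin constraints and reason with end components. Chatterjee et al.\ \cite[Lemma 2]{lex} characterize optimality by local optimality together with almost-sure arrival in a final set. Busatto-Gaston et al.\ \cite[Section 3]{busatto} justify pruning by a policy exchange and characterize optimality by almost-sure reachability in a reweighted MDP.

Our contribution is a proof that avoids this analysis. We show that, for some $\eta>0$, every policy loses at least $\eta$ times the probability that it ever takes a removed action. This inequality is used twice. First, a feasible policy loses nothing, so it takes no removed action. Second, if the target can be reached from a state only through removed actions, then the maximum reachability probability $x$ of that state satisfies $(1+\eta)x\leq x$, and so is zero. Applying the second observation at a state where the perturbed policy falls furthest short proves feasibility. A union bound then controls the cost.

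The theorem and the construction belong to \cite{savas}, and the individual tools are classical. Telescoping the value along a path goes back to Dubins and Savage \cite{dubins}. Examining the states where a harmonic function is largest is the maximum principle \cite{doyle}. Bounding the value of a target-free set by its exits is familiar from value iteration \cite{kelmendi}. The cost estimate uses the policy coupling found in \cite{schulman}, and essentially the same estimate appears in \cite[Lemma 4]{wen}.

\section{Preliminaries}
\begin{definition}
An \emph{MDP} $\M=(S,s_1,\A,\PP)$ consists of a finite state set $S$, an initial state $s_1$, a finite action set $\A$ with a nonempty subset $\A(s)$ available at each state $s$, and transition probabilities $\PP_{s,a,s'}$.
\end{definition}

\begin{definition}
A \emph{policy} assigns to each finite history a distribution over the available actions. It is \emph{stationary} if this distribution, written $\pi(s,\cdot)$, depends only on the current state $s$, and \emph{deterministic} if the distribution is always a point mass. The set of all policies is $\Pi(\M)$.
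\end{definition}

We write $S_t$ and $A_t$ for the state and action at step $t\geq1$, and $\Pr^\pi_s$ and $\E^\pi_s$ for probability and expectation under $\pi$ when $S_1=s$.

\section{Problem Statement}
Fix a set $B\subseteq S$ of absorbing target states, a discount factor $\beta\in(0,1)$, and costs $c(s,a)\in[0,c_{\max}]$. Let $\Reach$ be the event that $B$ is visited, and put
\begin{align*}
x_s&:=\sup_{\pi\in\Pi(\M)}\Pr\nolimits^\pi_s(\Reach),\\
J(\pi)&:=\E^\pi_{s_1}\Big[\sum_{t\geq1}\beta^{t-1}c(S_t,A_t)\Big].
\end{align*}
A policy $\pi$ is \emph{feasible} if $\Pr^\pi_{s_1}(\Reach)=x_{s_1}$. Let $\Xi(\M,B)$ be the set of feasible policies, and let
\[
J^\star:=\inf_{\pi\in\Xi(\M,B)}J(\pi).
\]
We do not assume that $\Xi(\M,B)$ is nonempty; this will follow from Lemma \ref{lem:full}.

\begin{definition}
A feasible policy $\pi$ is \emph{optimal} if $J(\pi)=J^\star$, and \emph{$\epsilon$-optimal} if $J(\pi)\leq J^\star+\epsilon$.
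\end{definition}

Only Markovian policies are considered in \cite{savas}. The policies constructed below are stationary and are compared with all policies, so the results hold under that convention as well.

\section{Existence of Near-Optimal Stationary Policies}

\subsection{The price of a removed action}
Conditioning on the first step gives
\[
x_s=\max_{a\in\A(s)}\sum_{s'\in S}\PP_{s,a,s'}x_{s'}.
\]
Indeed, for $s\notin B$, the continuation of a policy can be chosen freely after each first action and successor. For $s\in B$, both sides equal $1$. Hence the loss
\[
g(s,a):=x_s-\sum_{s'\in S}\PP_{s,a,s'}x_{s'}
\]
is nonnegative, and $\A_{\max}(s):=\{a\in\A(s):g(s,a)=0\}$ is nonempty. Removing all other actions gives the \emph{cleaned-up MDP} $\M'$ of \cite{savas}.

Since $\M$ is finite, we can fix $\eta>0$ such that $g(s,a)\geq\eta$ whenever $a$ is removed at $s$. Let $\Exit$ be the event that $A_t\notin\A_{\max}(S_t)$ for some $t$.

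\begin{lemma}\label{lem:price}
For every $\pi\in\Pi(\M)$ and $s\in S$,
\begin{equation}\label{eq:price}
\Pr\nolimits^\pi_s(\Reach)+\eta\Pr\nolimits^\pi_s(\Exit)\leq x_s.
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} Summing the identity $\E^\pi_s[g(S_t,A_t)]=\E^\pi_s[x_{S_t}-x_{S_{t+1}}]$ over $t\leq n$, we get
\begin{align*}
x_s&=\E^\pi_s[x_{S_{n+1}}]+\E^\pi_s\Big[\sum_{t=1}^n g(S_t,A_t)\Big]\\
&\geq\Pr\nolimits^\pi_s(S_{n+1}\in B)+\eta\Pr\nolimits^\pi_s(\Exit\text{ occurs by step }n).
\end{align*}
As $n\to\infty$, these events increase to $\Reach$ and $\Exit$. $\Box$

\subsection{Randomizing over the remaining actions}
\begin{lemma}\label{lem:full}
Let $\pi$ be a stationary policy with $\pi(s,a)>0$ exactly when $a\in\A_{\max}(s)$. Then $\Pr^\pi_s(\Reach)=x_s$ for all $s\in S$.
\end{lemma}
\noindent\textbf{Proof:} Let $e_s:=x_s-\Pr^\pi_s(\Reach)\geq0$, and let $D$ be the set of states at which $e$ is largest. Both terms of $e$ equal their one-step averages under $\pi$, the first by the definition of $\A_{\max}$ and the second by the Markov property. Thus
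\[
e_s=\sum_{a\in\A_{\max}(s)}\sum_{s'\in S}\pi(s,a)\PP_{s,a,s'}\,e_{s'}.
\]
An average equals the maximum only if every term of positive weight does. Hence no action of $\M'$ leads out of $D$.

If $D$ meets $B$, then $\max e=0$, because $e$ vanishes on $B$. Otherwise, take $s\in D$. Every path from $s$ to $B$ uses a removed action, so \eqref{eq:price} gives
\[
(1+\eta)\Pr\nolimits^\rho_s(\Reach)\leq x_s\quad\text{for all }\rho\in\Pi(\M).
\]
Taking the supremum over $\rho$ yields $(1+\eta)x_s\leq x_s$. Therefore $\max e=e_s\leq x_s=0$. $\Box$

\subsection{The cost of the perturbation}
We use one textbook fact \cite[Sections 6.2 and 6.9]{puterman}, which is already needed to state the construction. In a finite unconstrained discounted MDP, here $\M'$, the minimum costs $y_s$ from the states $s$ satisfy
\begin{equation}\label{eq:bellman}
y_s=\min_{a\in\A_{\max}(s)}\Big\{c(s,a)+\beta\sum_{s'\in S}\PP_{s,a,s'}y_{s'}\Big\}.
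\end{equation}
They are attained by a stationary deterministic policy, and both the costs and the policy can be found by linear programming.

Let $\tp$ be any stationary deterministic minimizer of $J$ over $\Pi(\M')$. Put $k:=\max_s|\A_{\max}(s)|-1$, and take $\epsilon'>0$ with $k\epsilon'<1$. At each state $s$, the \emph{perturbed policy} $\tp'$ of \cite{savas} gives probability $\epsilon'$ to every action in $\A_{\max}(s)$ other than the one chosen by $\tp$. That action receives the remaining probability, which is positive.

\begin{thm}\label{thm:main}
The policy $\tp'$ is feasible, $J^\star=J(\tp)$, and
\begin{equation}\label{eq:bound}
J(\tp')\leq J^\star+\frac{k\,c_{\max}}{(1-\beta)^2}\,\epsilon'.
\end{equation}
In particular, for any $\epsilon>0$, the stationary policy $\tp'$ is $\epsilon$-optimal whenever $k\,c_{\max}\epsilon'\leq(1-\beta)^2\epsilon$.
\end{thm}
\noindent\textbf{Proof:} By Lemma \ref{lem:full}, $\tp'$ is feasible. By Lemma \ref{lem:price}, every feasible $\pi$ has $\Pr^\pi_{s_1}(\Exit)=0$, so it agrees with a policy of $\M'$ except on histories of probability zero. Hence
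\[
J(\tp)\leq J^\star\leq J(\tp').
\]
Run $\tp$ and $\tp'$ along a common path until they first choose different actions. This happens within the first $t$ steps with probability at most $tk\epsilon'$, and otherwise their costs at step $t$ agree. Consequently,
\[
J(\tp')-J(\tp)\leq\sum_{t\geq1}\beta^{t-1}\,tk\epsilon'\,c_{\max}=\frac{k\,c_{\max}}{(1-\beta)^2}\,\epsilon'.
\]
Letting $\epsilon'\to0$ shows that $J^\star=J(\tp)$, and \eqref{eq:bound} follows. $\Box$

For rational data, the synthesis takes polynomial time. The vector $x$ is the unique solution of the linear program that minimizes $\sum_s h_s$ subject to $h\geq\mathbf{1}_B$ and $h_s\geq\sum_{s'}\PP_{s,a,s'}h_{s'}$ for all $s$ and $a\in\A(s)$. Indeed, $x$ satisfies these constraints, and the telescoping sum in Lemma \ref{lem:price}, with $h$ in place of $x$ and $0$ in place of $\eta$, shows that they force $h\geq x$. A second linear program gives $\tp$, and one may take
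\[
\epsilon'=\min\Big\{\frac{1}{k+1},\ \frac{(1-\beta)^2\epsilon}{1+k\,c_{\max}}\Big\}.
\]

\subsection{The original form of the threshold}
In \cite{savas}, the threshold for $\epsilon'$ is expressed through two quantities that themselves depend on $\epsilon'$. Matrices are needed only to translate that condition. Let $P,P'$ be the transition matrices of $\tp,\tp'$, let $\mathbf{c},\mathbf{c}'$ be their vectors of expected one-step costs, and let $\alpha$ be the indicator vector of $s_1$. Define
\begin{align*}
R&:=(I-\beta P)^{-1}, & R'&:=(I-\beta P')^{-1},\\
M&:=(P'-P)/\epsilon', & \mathbf{v}&:=(\mathbf{c}'-\mathbf{c})/\epsilon',\\
\gamma_1&:=\beta\alpha^TRMR'\mathbf{c}, & \gamma_2&:=\alpha^TR'\mathbf{v}.
\end{align*}

\begin{corollary}\label{cor:original}
The policy $\tp'$ is $\epsilon$-optimal if and only if $\epsilon'(\gamma_1+\gamma_2)\leq\epsilon$. In particular, the condition $\epsilon'\leq\epsilon/(\gamma_1+\gamma_2)$ of \cite[Theorem 1]{savas} is sufficient.
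\end{corollary}
\noindent\textbf{Proof:} Summing geometric series gives $J(\tp)=\alpha^TR\mathbf{c}$ and $J(\tp')=\alpha^TR'\mathbf{c}'$. Since $\epsilon'\beta M=R^{-1}-(R')^{-1}$, we obtain, as in \cite{savas},
\begin{align*}
\epsilon'(\gamma_1+\gamma_2)&=\alpha^T(R'-R)\mathbf{c}+\alpha^TR'(\mathbf{c}'-\mathbf{c})\\
&=J(\tp')-J(\tp).
\end{align*}
By Theorem \ref{thm:main}, $\tp'$ is feasible and $J(\tp)=J^\star$. $\Box$

The definition of $\tp'$ in \cite{savas} formally permits $k\epsilon'=1$, but the proof there also requires all remaining actions to have positive probability, and the endpoint must be excluded. For example, let $s_1$ have a self-loop of cost $1$ and a free move to a cost-free target. Then $\tp$ moves to the target, whereas with $\epsilon'=1$ the policy $\tp'$ loops forever.

\section{A Criterion for the Existence of Optimal Policies}
The same lemmas give the criterion of \cite[Theorem 2 and Proposition 3]{savas}. For $a\in\A_{\max}(s)$, put
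\[
q(s,a):=c(s,a)+\beta\sum_{s'\in S}\PP_{s,a,s'}y_{s'}-y_s.
\]
By \eqref{eq:bellman}, $q$ is nonnegative and vanishes for some action at each state. Let $\overline{\M}'$ be the MDP that keeps only the actions with $q=0$, and let $\overline{x}$ be the analogue of $x$ for this MDP.

\begin{thm}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] An optimal policy exists.
\item[(b)] Some minimizer of $J$ over $\Pi(\M')$ is feasible.
\item[(c)] $\overline{x}_{s_1}=x_{s_1}$.
\end{enumerate}
When they hold, there is a stationary optimal policy.
\end{thm}
\noindent\textbf{Proof:} Identify policies that differ only on histories of probability zero from $s_1$. Feasible policies belong to $\Pi(\M')$ by Lemma \ref{lem:price}, and $J^\star=\min_{\pi\in\Pi(\M')}J(\pi)$ by Theorem \ref{thm:main}. Hence (a) and (b) are equivalent.

For $\pi\in\Pi(\M')$, telescoping gives
\[
J(\pi)-y_{s_1}=\E^\pi_{s_1}\Big[\sum_{t\geq1}\beta^{t-1}q(S_t,A_t)\Big].
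\]
The minimizers of $J$ over $\Pi(\M')$ are therefore exactly the policies of $\overline{\M}'$. By Lemma \ref{lem:full}, applied with $\overline{\M}'$ in the role of $\M$, the supremum $\overline{x}_{s_1}$ of their reachability probabilities is attained by a stationary policy. Since $\overline{x}_{s_1}\leq x_{s_1}$, this proves the equivalence of (b) and (c) and the last claim. $\Box$

\section{Conclusions and Discussions}
We derived the near-optimality theorem of \cite{savas}, the formula for the optimal value, and the criterion for its attainment from inequality \eqref{eq:price}. The reachability argument uses finiteness in two places: the positive losses are bounded away from zero, and the shortfall $e$ attains its maximum. It does not involve the costs or the discount factor.

The second part of \cite{savas} treats a separate problem, in which policies must be stationary and deterministic, and gives a hardness result and algorithms for it. We have not revisited those results.

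\begin{thebibliography}{11}
\bibitem{savas} Y. Savas, C. K. Verginis, M. Hibbard, and U. Topcu, ``On minimizing total discounted cost in MDPs subject to reachability constraints,'' arXiv:2103.09295, 2021. Journal version: \emph{IEEE Trans. Autom. Control}, pp. 6466--6473, 2024. Statement numbers and comments refer to the arXiv version.
\bibitem{baier} C. Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{teichteil} F. Teichteil-K\"onigsbuch, ``Stochastic safest and shortest path problems,'' in \emph{Proc. AAAI}, 2012.
\bibitem{wen} M. Wen and U. Topcu, ``Strategy synthesis for stochastic Rabin games with discounted reward,'' arXiv:1511.00647, 2015.
\bibitem{lex} K. Chatterjee, J.-P. Katoen, M. Weininger, and T. Winkler, ``Stochastic games with lexicographic reachability-safety objectives,'' in \emph{Proc. CAV}, 2020, arXiv:2005.04018.
\bibitem{busatto} D. Busatto-Gaston, D. Chakraborty, A. Majumdar, S. Mukherjee, G. A. P\'erez, and J.-F. Raskin, ``Bi-objective lexicographic optimization in Markov decision processes with related objectives,'' arXiv:2305.09634, 2023.
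\bibitem{dubins} L. E. Dubins and L. J. Savage, \emph{How to Gamble If You Must}. McGraw-Hill, 1965.
\bibitem{doyle} P. G. Doyle and J. L. Snell, \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.
\bibitem{kelmendi} E. Kelmendi, J. Kr\"amer, J. K\v{r}et\'insk\'y, and M. Weininger, ``Value iteration for simple stochastic games: Stopping criterion and learning algorithm,'' in \emph{Proc. CAV}, 2018.
\bibitem{schulman} J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel, ``Trust region policy optimization,'' in \emph{Proc. ICML}, 2015, arXiv:1502.05477.
\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\end{thebibliography}
\end{document}
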